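\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thma}{Theorem~1 in Mont\'ufar and Ay (2011)}
\newtheorem*{thmb}{Theorem~3 in Mont\'ufar and Ay (2011)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Minimal Depth of Deep Belief Networks for Distributions with a Support of Given Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many hidden layers of width $n$ a Deep Belief Network (DBN) needs in order to approximate, arbitrarily well, every distribution on $\{0,1\}^n$ with at most $k$ support vectors. For all $k\le 2^n$ growing faster than every polynomial in $n$, the minimal number is
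\[
(1+o(1))\,\frac{k}{n^2}\,\max\Big\{1,\frac{n-\log_2k}{\log_2k}\Big\}.
\]
Counting parameters therefore gives the right answer for $k\geq 2^{n/2}$. Below this threshold a second obstruction takes over. The construction of Mont\'ufar and Ay (2011) assigns probabilities to about $2n$ vectors per layer. For arbitrary supports the best possible rate is asymptotic to $n\log_2k$ when $k=2^{o(n)}$, and to $n^2$ when $k\ge2^{n/2}$.
\end{abstract}

\section{Introduction}

This paper joins the two themes of \citet{MA}: bounds that depend on the support of the target distribution, and bounds on the depth of narrow networks. We begin by fixing the model.

A Restricted Boltzmann Machine (RBM) has two layers of binary units, with joint distribution proportional to $\exp(h^TWv+B\cdot v+C\cdot h)$. A DBN with $L$ hidden layers of width $n$ has states $h^L,\dots,h^1,h^0\in\{0,1\}^n$, of which $h^0$ is visible. The pair $(h^L,h^{L-1})$ is drawn from an RBM. For $l\le L-2$ the units of $h^l$ are independent given $h^{l+1}$, and each equals $1$ with probability $\sigma(\ell(h^{l+1}))$. Here $\sigma(t)=1/(1+e^{-t})$, and every unit has its own affine function $\ell$. The number of parameters is
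\[
D=L(n^2+n)+n .
\]
We say that the DBN \emph{approximates} $p$ if $p$ lies in the closure of its set of visible distributions $q$, or equivalently if $\inf_q\KL(p\|q)=0$. Logarithms, including those in the Kullback--Leibler divergence $\KL$, have base $2$.

For RBMs, \citet{MA} bound the size of the machine in terms of the support.

\begin{thma}
If $k$ edges of the $n$-cube cover the support of $p$, then $k-1$ hidden units are enough for an RBM to approximate $p$.
\end{thma}

For DBNs they treat the full cube, refining the probability sharing of \citet{SH} and \citet{LB}.

\begin{thmb}
For $n=2^{b-1}+b$, every distribution on $\{0,1\}^n$ is approximated by the DBN of width $n$ with $2^n/(2(n-b))$ hidden layers.
\end{thmb}

In this construction a layer accounts for about $2n$ support vectors, while the parameter count in the same paper leaves room for $n^2+n$. How many support vectors is a layer really worth? To make this precise, let $L(n,k)$ be the least $L$ for which the DBN of width $n$ approximates every distribution with at most $k$ support vectors. This class contains the empirical distributions of all data sets of size $k$. It has dimension $k-1$, so counting parameters gives a lower bound of about $k/n^2$.

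The following upper bounds are known. The method of \citet{SH} handles an arbitrary support with about $3k$ layers of width $n+1$. \citet{MM} obtain about $2n$ vectors per layer at width $n$, for supports made of suitably synchronized paths in the cube. For $k=2^n$ the published bounds have order $2^n/n$, which \citet{M14} expected to be tight up to sublinear factors. See \citet{MeM} for a survey and \citet{Sm} for exact representation. For real-valued ReLU generators whose width is a sufficiently large multiple of $n$, \citet{YLW} obtain order $n$ atoms per layer.

Related results exist for deterministic threshold networks. Their memorization capacity is studied by \citet{V} and \citet{RSPK}. The idea of storing many bits in each weight goes back to the circuit constructions of \citet{Ne} and \citet{Lu}. A threshold unit with $n$ inputs computes at most about $k^n$ functions on $k$ points \citep{Co}, and \citet{BV} show that the exponent is attained, up to a constant factor, on suitable sets.

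Our main contribution is an asymptotic formula for $L(n,k)$, including the leading constant (Theorem~\ref{main} in Section~\ref{results}). It has a simple reading. A support vector is specified by one real number and about $n-\log k$ bits. A weight can supply no more than one real number and no more than $\log k$ bits (Theorem~\ref{lower}). We construct a network in which almost every weight is able to supply both at once.

\section{Results}\label{results}

\subsection{Lower Bounds}

The first theorem improves on parameter counting for $k$ below $2^{n/2}$. It also shows that the new obstruction applies to almost all data sets, and persists when an error is tolerated.

\begin{theorem}[Necessary size]\label{lower}
Consider a DBN of width $n$ with $D$ parameters, and let $1\le k\le 2^n$ and $\delta\ge0$. Among all lists of $k$ vectors from $\{0,1\}^n$, the fraction whose empirical distribution $p$ satisfies $\inf_q\KL(p\|q)\le\delta$ is at most
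\[
(k+1)^D\,2^{-k(n-\log k-\delta)} .
\]
If the DBN approximates every distribution with at most $k$ support vectors, then
\[
D\ge\max\Big\{k-1,\ \frac{k(n-\log k)}{\log(k+1)}\Big\}.
\]
\end{theorem}

The proof bounds the sum of maximized likelihoods introduced by \citet{Sh}, using the method of types one layer at a time.

\begin{proof}[Proof of Theorem~\ref{lower}]
1. Run the network $k$ times independently, and let $\bh^l$ be the list of the $k$ states of layer $l$. Fix $l\le L-2$ and $\bh^{l+1}$. The probability $\Pr(\bh^l\mid\bh^{l+1})$ depends on $\bh^l$ only through the sums over the $k$ runs of $h^l_i$ and of $h^l_ih^{l+1}_j$. These are $n^2+n$ integers between $0$ and $k$. Lists with the same sums are equally likely for every choice of parameters, so if there are $u$ of them, each has probability at most $1/u$. Taking suprema over the parameters, we get
\[
\sum_{\bh^l}\sup\Pr(\bh^l\mid\bh^{l+1})\le(k+1)^{n^2+n}.
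\]
For the top RBM the same argument gives $\sum\sup\Pr(\bh^L,\bh^{L-1})\le(k+1)^{n^2+2n}$. Bound each factor of the joint probability by its supremum and sum over $\bh^0,\bh^1,\dots$ in this order. The result is
\begin{equation}\label{shtarkov}
\sum_{v_1,\dots,v_k}\ \sup_q\ \prod_{i=1}^kq(v_i)\le(k+1)^D .
\end{equation}

2. The empirical distribution $p$ of $v_1,\dots,v_k$ has entropy at most $\log k$. Hence $\prod_iq(v_i)\ge2^{-k(\log k+\KL(p\|q))}$. There are $2^{nk}$ lists, so \eqref{shtarkov} gives the first claim. Setting $\delta=0$ gives the second entry of the maximum.

3. The visible distribution is a rational function of the exponentials of the parameters. The model is therefore a semialgebraic set of dimension at most $D$, and so is its closure \citep[Section~2.8]{BCR}. The closure contains a simplex of dimension $k-1$, so $D\ge k-1$.
\end{proof}

\subsection{Deep Belief Networks of Minimal Depth}

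We now show that Theorem~\ref{lower} is asymptotically exact. From here on $n$ exceeds a suitable absolute constant, and all implied constants are absolute. No attempt is made to optimize the exponents of $n$.

\begin{theorem}[Minimal depth for supports of size $k$]\label{main}
For $n^{600}\le k\le2^n$,
\[
L(n,k)=\Big(1+O\Big(\frac{\log n}{\log k}+\frac1{\sqrt n}\Big)\Big)\,\frac k{n^2}\,\max\Big\{1,\frac{n-\log k}{\log k}\Big\}.
\]
\end{theorem}

\begin{corollary}
Let $n\to\infty$ and $\log k/\log n\to\infty$. Then $L(n,k)\sim k/n^2$ if and only if $\log k\ge(\frac12-o(1))n$. If $\log k=o(n)$, then $L(n,k)\sim k/(n\log k)$.
\end{corollary}

As in \citet{LB} and \citet{MA}, we split the support into sequences and pass probability along each of them. There are now $k/n^{O(1)}$ sequences, and consecutive members of a sequence may be far apart. In every step, each sequence has to \emph{read} the bits of its next member from the weights, and to \emph{toss} a coin that decides whether to stop there.

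The proof needs several components. Lemmas~\ref{ops} and~\ref{overlay} describe what the layers can do. Lemma~\ref{family} provides a large family of threshold functions. Lemma~\ref{read} uses their signs for reading, and Lemma~\ref{toss} uses their zero sets for tossing. Lemma~\ref{both} lets a single unit do both.

\medskip

Call a function $\pi$ from a cube to $[0,1]$ a \emph{test} if it is a pointwise limit of functions $\sigma\circ\ell$ with $\ell$ affine. The tests form a compact set that contains the constants. If $\pi$ is a test, so is $1-\pi$. So is $\pi\one_F$ for every face $F$ of the cube: subtract from $\ell$ a large multiple of the Hamming distance to $F$, which is affine.

Choose a value $\epsilon_i\in\{0,1\}$ and a test $\pi_i$ for every unit $i$. Consider the transition which, independently for each $i$, overwrites the entry $v_i$ of the state $v$ by $\epsilon_i$ with probability $\pi_i(v)$, and copies it otherwise. Unit $i$ outputs $1-\epsilon_i$ with probability $(1-\pi_i(v))\one[v_i\ne\epsilon_i]$, which is a test. So the transition is a limit of directed DBN layers. Below, a \emph{layer} means a transition of this kind. Composition is continuous, so it suffices to produce the target distribution exactly with such layers.

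\begin{lemma}\label{ops}
Each of the following can be performed on the states in a face $F$, while all other states stay unchanged.
\begin{enumerate}
\item Overwrite any set of entries by constants, in one layer.
\item Flip one entry, in four layers.
\item Apply an affine bijection over $\F_2$ to a set of entries, in $O(n^2)$ layers.
\item Flip one entry if the others satisfy a given system of at most $n$ affine equations over $\F_2$, in $O(n^2)$ layers.
\end{enumerate}
Items 2--4 use three further helper entries, which are $0$ before and after. In these items $F$ must not fix a helper or an entry that is modified.
\end{lemma}

\begin{proof}
All tests are multiplied by $\one_F$. Item 1 is immediate. To flip $v_i$, set the first helper to $1$ if $v_i=1$, set $v_i$ to $1$, set $v_i$ to $0$ if the helper is $1$, and clear the helper. Applied to $F\cap\{v_j=1\}$, this adds $v_j$ to $v_i$, and Gaussian elimination gives item 3. For item 4, evaluate each equation in the second helper, set the third helper to $1$ if the equation fails, and clear the second. Then flip the entry if the third helper is $0$, and clear that helper.
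\end{proof}

Next we divide the $n$ units into fields. Let $P$ and $Q$ be the least powers of two with $P\ge n^5$ and $Q\ge n^9$, and put
\[
w=\lceil3\log n\rceil+8,\qquad m=n-w-\log(2PQ),\qquad d=m-\lceil\log n\rceil-\lceil\sqrt n\rceil .
\]
The first $w$ units are \emph{control} units. They consist of a prefix of length $\lceil3\log n\rceil$, an activity bit, the three helpers, and four bits called \emph{answer}, \emph{sum}, \emph{pad} and \emph{coin}. The other $n-w$ units hold the \emph{data}: a \emph{side} $e\in\{0,1\}$, a \emph{class} $c$ with $Q$ values, a \emph{tag} $\tau$ with $P$ values, and a \emph{register} $x\in\{0,1\}^m$.

In Lemma~4 of \citet{MA}, a short binary label decides which unit acts on a given sequence, so that almost all units of a layer work at once. The next lemma applies that idea to arbitrary tests.

\begin{lemma}\label{overlay}
Let a test $\pi_c(e,x)$ be given for every class $c$, and let the answer bit be $0$. With $\lceil Q/m\rceil+O(n\log n)$ layers one can set the answer to $1$ with probability $\pi_c(e,x)$, leaving all other entries unchanged.
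\end{lemma}

\begin{proof}
Divide the classes into intervals $I_1,\dots,I_m$ of length at most $\lceil Q/m\rceil$. For the states with $c\in I_i$, exchange $x_i$ with the answer bit. An interval is a disjoint union of $O(\log n)$ faces, and an exchange consists of three additions, so this takes $O(n\log n)$ layers in all.

In the $j$-th of the next $\lceil Q/m\rceil$ layers, unit $i$ of the register serves the $j$-th class $c'$ of $I_i$, if there is one. It is overwritten by $1$ with probability $\one[c=c']\pi_{c'}$, where $\pi_{c'}$ takes its argument $x_i$ from the answer bit. Every state is affected by exactly one of these instructions. Finally, repeat the exchanges.
\end{proof}

For the next lemmas let $H$ be a power of two, and suppose that
\begin{equation}\label{range}
6Q\le H\le2^m/n^{500},\qquad M:=H/Q,\qquad N:=PH .
\end{equation}
Let $\mu$ be the uniform distribution on $\{0,1\}^m$. Affine hulls and affine independence always refer to the real numbers.

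\begin{lemma}\label{family}
There is a family $\Fc$ of at least $M^d$ Boolean functions on $\{0,1\}^m$, closed under negation, with the following properties. Each $T\in\Fc$ equals $\one[\ell_T\ge0]$ or $\one[\ell_T<0]$ for an affine function $\ell_T$ with integer coefficients. Moreover, with $Z_T=\{x\in\{0,1\}^m:\ell_T(x)=0\}$:
\begin{enumerate}
\item $1/(4nM)\le\mu(Z_T)\le1/M$.
\item $\mu(Z_T\cap V)\le n^{-27}/M$ for every affine subspace $V\subset\mathbb R^m$ of dimension at most $d$.
\item $\mu(T\ne T')\ge1/(6n^2M)$ for all distinct $T,T'\in\Fc$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $\nu=\lceil\log n\rceil$ and $m'=m-\nu$. Write $x=(y,z)$ with $y\in\{0,1\}^{m'}$, and read $z$ as an integer in $[0,2^\nu)$. For $\theta\in\{0,\dots,M-1\}^{m'+1}$ define
\[
\ell_\theta(x)=\theta_0+\sum_i\theta_iy_i-Mz,\qquad
Y_\theta=\Big\{y:\ M\text{ divides }\theta_0+\sum_i\theta_iy_i\Big\}.
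\]
Since $m'+1\le2^\nu$, the projection $x\mapsto y$ is a bijection from the zeros of $\ell_\theta$ in the cube onto $Y_\theta$.

In this proof $\E$ is the average over $y$. Put $\chi_i=1-2y_i$ and $\chi_I=\prod_{i\in I}\chi_i$. For uniformly random $\theta$ the events $y\in Y_\theta$ have probability $1/M$. They are pairwise independent, because the difference of two distinct vectors $y$ has an entry $\pm1$. Hence $M\E[\one_{Y_\theta}\chi_I]-\E\chi_I$, as a function of $\theta$, has mean zero and variance at most $M2^{-m'}\le2n^{-499}$. There are at most $n^{240}$ sets $I$ with $|I|\le240$. By Markov's inequality at least half of all $\theta$ satisfy
\[
\sum_{|I|\le240}\big|M\E[\one_{Y_\theta}\chi_I]-\E\chi_I\big|\le\frac1{8n}.
\]
Call these $\theta$ good. The Fourier coefficients of a function $g$ are bounded by $\E|g|$. So for good $\theta$ and every polynomial $g(y)$ of degree at most $240$,
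\begin{equation}\label{fool}
\big|M\E[\one_{Y_\theta}g]-\E g\big|\le\frac{\E|g|}{8n}.
\end{equation}
Let $\Fc$ consist of the functions $T_\theta=\one[\ell_\theta\ge0]$ with $\theta$ good, and of their negations. Taking $g=1$ in \eqref{fool} proves property 1.

2. The projection $V'$ of $V$ to the coordinates $y$ has codimension $\kappa\ge\sqrt n$. In the coordinates $\chi=(\chi_i)$, the squared distance to $V'$ is $\Phi=\|\Pi\chi-u\|^2$, where $\Pi$ is an orthogonal projection of rank $\kappa$ and $\Pi u=u$. Expanding,
\[
\Phi=\kappa+\|u\|^2+2\sum_{i<j}\Pi_{ij}\chi_i\chi_j-2u\cdot\chi .
\]
Thus $\E\Phi=\kappa+\|u\|^2$, and the variance of $\Phi$ is at most $2\kappa+4\|u\|^2\le4\E\Phi$. The quadratic polynomial $f=1-\Phi/\E\Phi$ equals $1$ on $V'$ and has $\E f^2\le4/\sqrt n$.

Bonami's inequality states that $\|f\|_t\le(t-1)\|f\|_2$ for $t\geq 2$ and polynomials of degree at most two on the uniform cube \citep[Theorem~9.21]{OD}. It gives $\E f^{120}=O(n^{-30})$. Since $\one_{V'}\le f^{120}$, property 2 follows from \eqref{fool} with $g=f^{120}$.

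3. Let $\theta\ne\theta'$ be good. Then $\Delta=\ell_{\theta'}-\ell_\theta$ is a nonzero affine function of $y$, and by symmetry we may assume $\E\Delta\le0$. The functions $T_\theta$ and $T_{\theta'}$ differ at every zero of $\ell_\theta$ where $\Delta<0$. If $\Delta$ is constant, property 1 gives the required bound.

Otherwise let $f=\sum_i\alpha_i\chi_i$ be the positive multiple of $\Delta-\E\Delta$ with $\sum_i|\alpha_i|=1$. The polynomial $g=f^2-f$ satisfies $\E g\ge1/n$, $|g|\le2$ and $g\le2\cdot\one[\Delta<0]$. By \eqref{fool}, a fraction at least $3/(8nM)$ of all $y$ lie in $Y_\theta$ and have $\Delta(y)<0$. Dividing by $2^\nu\le2n$ gives $\mu(T_\theta\ne T_{\theta'})\ge1/(6n^2M)$.

Finally, all $T_\theta$ equal $1$ where $z=0$. So any $T_\theta$ differs from any negated $T_{\theta'}$ on a set of measure at least $1/(2n)$. This proves property 3, and shows that $|\Fc|\ge M^{m'+1}\geq M^d$.
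\end{proof}

We split the register into an \emph{index} of $\log H$ bits and a \emph{payload} of $\lambda=m-\log H$ bits. Side, class, tag and index together form the \emph{address} $a\in\{0,1\}^r$, where $2^r=2QN$. The $N$ addresses with a given side and class form a \emph{group}. The $H$ addresses of a group with a given tag form a \emph{cell}.

In Lemmas~\ref{read} and~\ref{toss} every address $a$ carries an arbitrary fixed payload, and hence a register $x_a$. The registers within a cell are distinct, because their indices are. Nothing else is known about them, and two random devices compensate for this.

A \emph{scrambling} $\phi$ is a list of affine bijections $\phi_\tau$ of $\F_2^m$, one for each tag. We write $\phi(a)=\phi_\tau(x_a)$, where $\tau$ is the tag of $a$. In a random scrambling the $\phi_\tau$ are independent and uniform. Each $\phi_\tau$ then maps two distinct points to a uniform pair of distinct points. For $U,Z\subset\{0,1\}^m$, the variable $J=|\phi_\tau(U)\cap Z|$ therefore has $\E J=|U|\mu(Z)$ and $\E J^2\le\E J+(\E J)^2$. By the Cauchy--Schwarz inequality,
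\begin{equation}\label{hit}
\Pr[\phi_\tau(U)\cap Z=\emptyset]\le\frac1{1+|U|\mu(Z)} .
\end{equation}

A \emph{mask} is a function $\beta:\F_2^r\to\F_2$ of the form $\sum_{i=1}^{6n^3}\epsilon_i\one_{K_i}$, where $\epsilon_i\in\F_2$ and $K_i$ is the solution set of at most $n$ affine equations. For a random mask we choose, independently for each $i$, a uniform bit $\epsilon_i$, a uniform number $j\in\{1,\dots,n\}$, and $j$ independent uniform affine equations. Then
\begin{equation}\label{bias}
0\le\E(-1)^{\sum_{a\in X}\beta(a)}\le2^{-n^2}\qquad\text{for every nonempty }X\subset\F_2^r .
\end{equation}
This is a small-bias property in the sense of \citet{NN}, and it follows from the isolation argument of \citet{VV}. Indeed, the expectation equals $\Pr[|X\cap K_1|\text{ is even}]^{6n^3}$. One value of $j$ gives $u=|X|2^{-j}\in(\frac14,\frac12]$. For this value, pairwise independence shows that $|X\cap K_1|=1$ with probability at least $u-u^2\ge\frac16$. So the expectation is at most $(1-\frac1{6n})^{6n^3}$.

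The next lemma extracts about $n\log M$ prescribed bits from each threshold function. Its proof is a collision estimate of the kind used in the leftover hash lemma \citep{ILL}.

\begin{lemma}[Reading]\label{read}
Fix a group and an integer $R\ge N/((d-1)\log M)$. Choose independently random scramblings $\phi^1,\dots,\phi^R$, random masks $\beta^1,\dots,\beta^R$, and a uniformly random Boolean function $f$ on the group. With probability at least $1-2^{1-n}$ there are $T^1,\dots,T^R\in\Fc$ such that
\begin{equation}\label{sum}
f(a)=\sum_{t=1}^R\beta^t(a)\,T^t(\phi^t(a))\pmod 2\qquad\text{for all $a$ in the group.}
\end{equation}
\end{lemma}

\begin{proof}
1. Given the scramblings and masks, the right side of \eqref{sum} defines a map $\Fc^R\to\F_2^N$. Let $\Gamma$ be the probability that two independent uniform arguments have the same value. The image of the map has at least $1/\Gamma$ elements. By Jensen's inequality, $f$ lies in the image with probability at least $1/(2^N\E\Gamma)$. Expanding the indicator of equality in characters, and using independence in $t$, gives
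\[
2^N\E\Gamma=\sum_X\gamma_X^R,\qquad\gamma_X=\E(-1)^{\sum_{a\in X\cap\Omega}\beta(a)} .
\]
Here $X$ runs over the subsets of the group, and $\Omega=\{a:T(\phi(a))\ne T'(\phi(a))\}$. The functions $T,T'\in\Fc$ are uniform, and $T,T',\phi,\beta$ are independent. We have $\gamma_\emptyset=1$, and by \eqref{bias},
\[
0\le\gamma_X\le\Pr[X\cap\Omega=\emptyset]+2^{-n^2}.
\]

2. Let $1\le|X|\le n^2H$. Since $\Fc$ is closed under negation, a given address lies in $\Omega$ with probability $\frac12$. Hence $\gamma_X\le\frac23$. The number of these sets is at most $(eP/n^2)^{n^2H}\le P^{n^2H}$, and $R\ge N/n^2\ge n^3H$. They contribute at most $(P(2/3)^n)^{n^2H}\le2^{-n}$.

3. Let $|X|>n^2H$, and let $X_\tau$ be the part of $X$ with tag $\tau$. If $T\ne T'$, then $\mu(T\ne T')\ge1/H$ by Lemma~\ref{family}. In that case \eqref{hit} bounds the probability of $X\cap\Omega=\emptyset$ by
\[
\prod_\tau(1+|X_\tau|/H)^{-1}\le2^{-|X|/H}\le2^{-n^2},
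\]
where we used $1+u\ge2^u$ on $[0,1]$. As $M^d\le2^{n^2}$ and $M\ge6$, it follows that
\[
\gamma_X\le|\Fc|^{-1}+2\cdot2^{-n^2}\le3M^{-d}\le\tfrac12M^{-(d-1)} .
\]
So $\gamma_X^R\le2^{-R-N}$, and these sets contribute at most $2^{-R}\le2^{-n}$. Altogether $2^N\E\Gamma\le1+2^{1-n}$.
\end{proof}

Lemma~\ref{read} uses up the freedom in the choice of the threshold functions. Whichever functions it selects, their zero sets can still be put to use on the other side.

\begin{lemma}[Tossing]\label{toss}
Fix a side. Let $T^t_c\in\Fc$ be given for all classes $c$ and all $t\le\lceil N/d\rceil$. There are scramblings $\phi^t$ and pairwise disjoint sets $A^t_c$, with $A_c^t$ contained in the group of class $c$, such that:
\begin{enumerate}
\item The points $\phi^t(a)$, $a\in A^t_c$, are affinely independent and lie in $Z_{T^t_c}$.
\item Their affine hull contains $\phi^t(a')$ for no other address $a'$ of the group.
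\item The sets $A^t_c$ cover all but $O(QN/n^3)$ addresses of the side.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Choose the scramblings independently at random, and build the sets in the order of $t$. Step $t$ \emph{calls} the $d$ tags $(t-1)d+1,\dots,td$ modulo $P$, so that every tag is called at least $H$ times. Fix a class $c$ and write $Z=Z_{T^t_c}$. A cell is \emph{open} while at least $H/n^3$ of its addresses are uncovered.

In each open cell whose tag is called, select the first uncovered address $a$ with $\phi^t(a)\in Z$, if there is one. The step \emph{succeeds} if each of these cells yields an address and the selected addresses have properties 1 and 2. In that case they form $A^t_c$. Otherwise $A^t_c=\emptyset$.

2. We claim that, given the earlier steps, a step fails with probability $O(n^{-4})$. By \eqref{hit} and Lemma~\ref{family}, the probability that some called open cell yields no address is at most
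\[
d\cdot\frac{n^3}{H}\cdot4nM\le\frac{4n^5}Q\le4n^{-4}.
\]

For an arbitrary tag $\tau$, let $V_\tau$ be the affine hull of the points $\phi^t(a)$ selected in the other cells of the group. It is independent of $\phi^t_\tau$, has dimension at most $d-1$, and meets the cube only in $Z$. Consider two events for the cell with tag $\tau$:
\begin{itemize}
\item[(i)] It contains an address $a$ with $\phi^t(a)\in V_\tau$.
\item[(ii)] It contains distinct addresses $a,a'$ such that $\phi^t(a)\in Z$ and $\phi^t(a')$ lies in the affine hull of $V_\tau\cup\{\phi^t(a)\}$.
\end{itemize}
By Lemma~\ref{family}, event (i) has probability at most $Hn^{-27}/M=Qn^{-27}$. The hull in (ii) has dimension at most $d$ and also meets the cube only in $Z$. Given $\phi^t(a)$, the point $\phi^t(a')$ is uniform on the rest of the cube. So (ii) has probability at most $H^2\cdot M^{-1}\cdot2n^{-27}/M=2Q^2n^{-27}$. Summed over the $P$ tags, these bounds give $O(n^{-4})$.

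Suppose that none of these events occurs. By (i), no selected point lies in the hull of the others, which gives property 1. Property 2 follows from (i) for cells without a selected address, and from (ii) for cells with one. This proves the claim.

3. At the end, a cell that is not open has fewer than $H/n^3$ uncovered addresses. A cell that is still open had one address covered at each of its successful calls. Hence the group has at most $N/n^3$ uncovered addresses, plus $d$ for every failed step. The expectation of this number is $O(N/n^3)$. Sum over the classes, and fix scramblings for which the total is at most its expectation.
\end{proof}

A unit can give arbitrary output probabilities to affinely independent inputs, as noted by \citet{MM} and \citet{M14}. We need to do this on the zero set of a threshold function without disturbing the function itself.

\begin{lemma}\label{both}
Let $T\in\Fc$, let $e_0$ be a side, and let $U\subset Z_T$ be an affinely independent set, possibly empty, with affine hull $V$. Prescribe values in $[0,1]$ on $U$. There is a test $\pi(e,x)$ such that $\pi(e_0,\cdot)=T$, while $\pi(1-e_0,\cdot)$ takes the prescribed values on $U$. Outside $V$, the values of $\pi(1-e_0,\cdot)$ lie in $\{0,1\}$ and do not depend on the prescription.
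\end{lemma}

\begin{proof}
Passing to $1-\pi$ if necessary, assume that $T=\one[\ell_T\ge0]$. By compactness we may assume that the prescribed values lie in $(0,1)$. Choose an affine $\ell''$ such that $\sigma\circ\ell''$ takes these values on $U$. Choose an affine $\ell'$ whose zeros in the cube are exactly the cube points of $V$. A generic linear combination of equations for $V$ will do, or $\ell'=1$ if $V$ is empty. Since $\ell_T$ takes integer values,
\[
\pi(e,x)=\lim_{u\to\infty}\sigma\Big(u^2\big(\ell_T(x)+\tfrac12\one[e=e_0]\big)+u\,\ell'(x)+\ell''(x)\Big)
\]
has the required properties.
\end{proof}

We can now assemble the network.

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound follows from Theorem~\ref{lower} and $L=(D-n)/(n^2+n)$. For the upper bound let $p$ have support $S$, with $|S|\le k$. It is enough to bound the number of layers used for each $p$, since layers that copy their input can be appended.

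1. \emph{Room to work.} Choose a value of the prefix such that the corresponding face $W$ contains at most $k/n^3$ vectors of $S$. The states in $W$ with activity bit $1$ are called \emph{active}. Fix two adjacent inactive states $\rho,\rho'\in W$. The top RBM approximates the point mass at $\rho$, using its offsets alone.

Any part of the mass at $\rho$ can be \emph{placed} at any $v\notin\{\rho,\rho'\}$ with two layers. The first moves that part to $\rho'$, and the second overwrites $\rho'$ by $v$. No other mass is moved, because $\rho'$ is otherwise kept empty until the last layer.

Divide $S\setminus W$ into \emph{batches} according to the first $w$ entries. The vectors of $S\cap W$, and those in batches of size less than $k/(2^wn^3)$, are declared \emph{exceptional}. There are at most $2k/n^3$ of them. We produce the other batches one after another. Apart from placements, every operation used for this is restricted to the active face. Mass that has been delivered outside $W$ therefore stays where it is.

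2. \emph{Sequences.} Consider a batch of size $s\geq k/(2^wn^3)\ge k/(512n^6)$. Choose $r$ with $n^{500}\le s/2^r<2n^{500}$, and put $G=\lceil s/2^r\rceil$ and $H=2^r/(2PQ)$. Since $s\le2^{n-w}$, the payload length $\lambda=n-w-r$ satisfies $2^\lambda\ge n^{500}$. Moreover,
\begin{equation}\label{sizes}
M\ge k/n^{530},\qquad\lambda\le n-\log k+O(\log n).
\end{equation}
In particular, \eqref{range} holds.

Apply a uniformly random linear bijection $B$ of $\F_2^{n-w}$ to the data parts of the vectors in the batch. Let $s_a$ be the number of images with address $a$. Two distinct vectors receive the same address with probability at most $2^{-r}$. Hence some $B$ satisfies $\sum_a(s_a-s/2^r)^2\le s$, and then
\[
\sum_a|s_a-s/2^r|\le\sqrt{2^rs}\le s/n^{250}.
\]
Fix this $B$. Keep at most $G$ vectors for each address, and declare the surplus, at most $s/n^{250}$ vectors, exceptional as well.

Each address $a$ now has a sequence of payloads $y_{a,1},\dots,y_{a,G}$ with target probabilities $p_{a,1},\dots,p_{a,G}$. Short sequences are filled up with zero payloads of probability zero. For each $a$, place the mass $\sum_jp_{a,j}$ at the active state with address $a$, payload zero and pad bit $\xi(a)$. The helpers and the answer, sum and coin bits are zero. The function $\xi$ is chosen in item 4.

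3. \emph{Sharing steps.} For $j=1,\dots,G$ we will write $y_{a,j}$ into the payload at every address $a$, and set the coin to $1$ with probability
\begin{equation}\label{coin}
p_{a,j}\Big/\sum_{i\ge j}p_{a,i}\qquad(0/0:=1).
\end{equation}
On the active states with coin $1$ we then apply $B^{-1}$ to the data, and overwrite the control units by the $w$ entries common to the batch. On the remaining active states we clear the payload. By induction, step $j$ delivers the mass $p_{a,j}$ to its target and leaves the mass $\sum_{i>j}p_{a,i}$ at address $a$. After step $G$ the active face is empty.

Payloads and coins are produced in two \emph{phases}. In the first, side $0$ reads and side $1$ tosses. In the second the roles are exchanged. A phase has one \emph{stage} for each of the $\lambda$ payload bits, and a stage has
\[
R=\Big\lceil\frac N{d-1}\max\Big\{\frac1{\log M},\frac1\lambda\Big\}\Big\rceil
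\]
\emph{rounds}. A round is specified by a scrambling for each side, a mask $\beta$, and tests $\pi_c$. It proceeds as follows.
\begin{itemize}
\item[(a)] Apply to the register the bijection belonging to its side and tag.
\item[(b)] Set the answer with probability $\pi_c(e,x)$, by Lemma~\ref{overlay}.
\item[(c)] Undo (a).
\item[(d)] On the reading side, add $\beta(a)$ times the answer to the sum bit. On the tossing side, add the answer to the coin. Both additions are modulo $2$. Clear the answer.
\end{itemize}
At the end of a stage, the reading side adds its sum and pad bits to the current payload bit, and clears the sum.

By Lemma~\ref{ops}, (a) and (c) take $O(Pn^2)=O(n^7)$ layers, and (d) takes $O(n^5)$. The number of layers in a round is therefore
\begin{equation}\label{round}
Q/m+O(n^7)=\big(1+O(n^{-1}\log n)\big)\,Q/n .
\end{equation}

4. \emph{The payloads.} The intended register of each reading address at the start of each stage is determined by the sequences. It does not depend on $\xi$. Choose $\xi$ uniformly at random, and independently choose all masks and all scramblings of the reading sides at random.

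For a given stage and class, let $f(a)$ be $\xi(a)$ plus the payload bit to be written at $a$. This is a uniformly random function on the reading group, independent of the masks and scramblings. So Lemma~\ref{read} applies, with the intended registers. There are only $2G\lambda Q=n^{O(1)}$ pairs of a stage and a class. By the union bound we can fix the random choices so that \eqref{sum} is solvable for all of them.

Fix solutions. They assign a function $T_c\in\Fc$ to each class in each round. Provided that $\pi_c$ equals $T_c$ on the reading side, induction over the stages shows that all payloads are written correctly.

5. \emph{The coins.} A phase has $\lambda R\ge\lceil N/d\rceil$ rounds, and the registers of the tossing side are the same at the start of each of them. Apply Lemma~\ref{toss} to the functions $T_c^t$ that item 4 assigns to the first $\lceil N/d\rceil$ rounds. This gives scramblings $\phi^t$ for the tossing side and sets $A^t_c$. In the later rounds use any scrambling and $A_c^t=\emptyset$.

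In round $t$, take for $\pi_c$ the test of Lemma~\ref{both}, where $T=T^t_c$, $U=\phi^t(A^t_c)$ and $e_0$ is the reading side. This meets the proviso of item 4. By property 2 of Lemma~\ref{toss}, an address in $A^t_c$ gets a deterministic answer in every round other than $t$, and these answers do not depend on any prescribed value. In round $t$ its answer has a probability of our choice. Its coin is this answer plus a known constant, so we can give it the probability \eqref{coin}.

Each uncovered address is treated separately at the end of the phase. On the face given by that address, one layer clears the coin and a second sets it with probability \eqref{coin}.

6. \emph{The count.} The batch uses $2G\lambda R$ rounds. We have $2GQN=G2^r\le(1+n^{-500})s$, $d=n-O(\sqrt n)$ and $R\ge n^3$. By \eqref{round}, the rounds take at most
\[
\big(1+O(n^{-1/2})\big)\,\frac s{n^2}\,\max\Big\{1,\frac\lambda{\log M}\Big\}
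\]
layers. The initial placements take $2^{r+1}$ layers, the uncovered addresses $O(GQN/n^3)$, and the operations at the ends of stages and sharing steps $O(Gn^2)$. Each of these three numbers is $O(s/n^3)$.

After the last batch, place the mass of each exceptional vector other than $\rho$ and $\rho'$. One more layer divides what remains between $\rho$ and $\rho'$. This takes $O(k/n^3)$ layers, and the resulting distribution is exactly $p$. The batch sizes add up to at most $k$. By \eqref{sizes} and $k\ge n^{600}$, every batch satisfies
\[
\max\Big\{1,\frac\lambda{\log M}\Big\}\le\Big(1+O\Big(\frac{\log n}{\log k}\Big)\Big)\max\Big\{1,\frac{n-\log k}{\log k}\Big\}.
\]
Summing over the batches completes the proof.
\end{proof}

Two remarks on the construction are in order. First, the maximum in Theorem~\ref{main} comes from Lemma~\ref{both}. The leading part of a weight vector stores bits of support vectors, and its lower-order part stores probabilities of other support vectors. With separate units for the two tasks the costs would add up to $k/(n\log k)$, which is twice the optimum at $k=2^{n/2}$.

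Second, the top RBM only supplies a point mass, while Theorem~\ref{lower} allows it to be arbitrary. Theorem~\ref{main} therefore holds as well for sigmoid belief networks of width $n$ in which all connections are directed.

\section{Conclusion}

For superpolynomial $k$, the smallest DBN of width $n$ that approximates all distributions with at most $k$ support vectors has $(1+o(1))\,k\max\{1,(n-\log k)/\log k\}$ parameters. This settles how far the rate of about $2n$ vectors per layer in \citet{MA} can be improved when the support is arbitrary. The gain is a factor asymptotic to $\frac12\log k$ for $k=2^{o(n)}$, and to $n/2$ for all $k$ from $2^{n/2}$ up to the full cube. For $k=n^c$ with fixed $c\ge600$ it has order $\log n$, and parameter counting underestimates the depth by a factor of order $n/\log n$.

The result is asymptotic, and its constants are far too large for networks of practical size. Like the earlier sharing constructions, ours uses unbounded weights. In addition, Lemma~\ref{read} gives no efficient way to find them. Theorem~\ref{lower} holds for every $k$, but we have not matched it for $k<n^{600}$. It would be interesting to know whether order $k/(n\log k)$ layers already suffice for $k=n^2$.

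\begin{thebibliography}{99}

\bibitem[Baldi and Vershynin(2019)]{BV}
P.~Baldi and R.~Vershynin (2019). The capacity of feedforward neural networks. \emph{Neural Networks} 116, 288--311.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste and M.-F.~Roy (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Cover(1965)]{Co}
T.~Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers} 14, 326--334.

\bibitem[Impagliazzo et~al.(1989)]{ILL}
R.~Impagliazzo, L.~Levin and M.~Luby (1989). Pseudo-random generation from one-way functions. \emph{Proceedings of the 21st STOC}, 12--24.

\bibitem[Le~Roux and Bengio(2010)]{LB}
N.~Le~Roux and Y.~Bengio (2010). Deep belief networks are compact universal approximators. \emph{Neural Computation} 22, 2192--2207.

\bibitem[Lupanov(1973)]{Lu}
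O.~B.~Lupanov (1973). On the synthesis of circuits from threshold elements. \emph{Problemy Kibernetiki} 26, 109--140.

\bibitem[Merkh and Mont\'ufar(2022)]{MeM}
T.~Merkh and G.~Mont\'ufar (2022). Stochastic feedforward neural networks: universal approximation. In \emph{Mathematical Aspects of Deep Learning}, 267--313. Cambridge University Press.

\bibitem[Mont\'ufar(2014)]{M14}
G.~Mont\'ufar (2014). Universal approximation depth and errors of narrow belief networks with discrete units. \emph{Neural Computation} 26, 1386--1407.

\bibitem[Mont\'ufar and Ay(2011)]{MA}
G.~Mont\'ufar and N.~Ay (2011). Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. \emph{Neural Computation} 23, 1306--1319. arXiv:1005.1593.

\bibitem[Mont\'ufar and Morton(2012)]{MM}
G.~Mont\'ufar and J.~Morton (2012). Kernels and submodels of deep belief networks. arXiv:1211.0932.

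\bibitem[Naor and Naor(1993)]{NN}
J.~Naor and M.~Naor (1993). Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing} 22, 838--856.

\bibitem[Nechiporuk(1964)]{Ne}
E.~I.~Nechiporuk (1964). The synthesis of networks from threshold elements. \emph{Problemy Kibernetiki} 11, 49--62.

\bibitem[O'Donnell(2014)]{OD}
R.~O'Donnell (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Rajput et~al.(2021)]{RSPK}
S.~Rajput, K.~Sreenivasan, D.~Papailiopoulos and A.~Karbasi (2021). An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724.

\bibitem[Shtarkov(1987)]{Sh}
Yu.~M.~Shtarkov (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 175--186.

\bibitem[Smirnov(2026)]{Sm}
G.~Smirnov (2026). Deep belief networks are exact. arXiv:2609.05572.

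\bibitem[Sutskever and Hinton(2008)]{SH}
I.~Sutskever and G.~Hinton (2008). Deep, narrow sigmoid belief networks are universal approximators. \emph{Neural Computation} 20, 2629--2636.

\bibitem[Valiant and Vazirani(1986)]{VV}
L.~Valiant and V.~Vazirani (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47, 85--93.

\bibitem[Vershynin(2020)]{V}
R.~Vershynin (2020). Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.

\bibitem[Yang et~al.(2021)]{YLW}
Y.~Yang, Z.~Li and Y.~Wang (2021). On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353.

\end{thebibliography}

\end{document}
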